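# A sharp lower bound for uniform tests of well-posedness in semialgebraic families of generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three properties of a parametrical system of generalized vector quasi-equilibrium problems are compared: generalized Hadamard well-posedness at every parameter, generalized Tykhonov well-posedness of every member, and generalized Tykhonov well-posedness of the system. The systems are finite-dimensional, semialgebraic and solvable at each parameter. They satisfy the usual semi-continuity assumptions and have a compact parameter set of dimension $\ell$. We study semialgebraic tests which fix their tolerances before the parameter is known and detect ill-posedness from the residuals at finitely many points. One point suffices for the first and the third property. For the second, $\ell+1$ points suffice and $\ell$ points do not, already for one decision variable, a cube of parameters and a constant unique solution. For monotone tests the lower bound holds with quadratic data. As an application, the infinitesimal quantifier of Bürgisser and Cucker is eliminated in polynomial time from any position in an otherwise existential prefix with a fixed number of blocks.

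**MSC:** Primary 49K40; 90C31; secondary 14P10; 68Q17; 90C33

**Keywords:** well-posedness; generalized vector quasi-equilibrium problem; parametrical system; lower bound; existential theory of the reals

## 1 Introduction and preliminaries

Numerical methods return approximate solutions, and well-posedness allows one to pass from these to exact solutions. The notion goes back to Tykhonov [1] and, for constrained problems, to Levitin and Polyak [2]. Furi and Vignoli [3] characterized it by the size of the approximating solution sets, and Zolezzi [4] studied a version in which the problem is perturbed as well.

For the equilibrium problems of Blum and Oettli [5], parametrical notions of well-posedness were investigated by Fang *et al.* [6] and Bianchi *et al.* [7]. Metric characterizations are also known for vector problems [8] and split problems [9]. Qu and Cheng [10] treated generalized vector quasi-equilibrium problems (in short, GVQEPs), whose objective mappings are set-valued. For a family indexed by $p\in\Phi$ they compared the following properties:

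- **(Had)** the family is generalized Hadamard well-posed at every $p$;
- **(Ind)** every individual member is generalized Tykhonov well-posed;
- **(Sys)** the parametrical system is generalized Tykhonov well-posed.

They gave criteria for these properties and showed that (Sys) implies the other two, but not conversely.

In finite dimensions and for compact $\Phi$, the criteria for (Had) and (Sys) can be made uniform in $p$. A tolerance is fixed first, and a failure is witnessed by one distant approximate solution of some member. The criteria of [10] for (Ind) must be applied to each $p$ separately, with a tolerance depending on $p$.

The aim of this article is to determine how far they can be improved in this respect. For semialgebraic systems we give a uniform criterion for (Ind) which uses $\dim\Phi+1$ approximate solutions of one member at widely separated scales. Our main result is that no semialgebraic test in the sense of Definition 2.1 can in general use fewer points, however many nested tolerances it has. We know of no earlier bound of this kind.

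Making the criterion uniform means exchanging "there is a parameter" with "for all sufficiently small $\varepsilon$". Bürgisser and Cucker [11] studied the latter as a quantifier $H$ and showed that, for discrete inputs, it can be eliminated efficiently at the front of a sentence. Schaefer and Štefankovič [12] eliminated it at the end of the prefix. They left open the equalities $\mathrm{BP}^0(\exists H)=\mathrm{BP}^0(\exists^*H)=\exists\mathbb R$, the obstacle being an $H$ between two existential blocks [12, Section 3]. See [13, Section 2.4] for a survey, and [14] for exchanges of monotone limits with quantifiers in the full theory of the reals. The lemma behind our criterion removes this obstacle.

That lemma is related to the transversal theorems for closed and bounded definable sets of Dolich [15], Peterzil and Pillay [16] and Andújar Guerrero [17]. Repeating a construction at separated scales, a number of times governed by a dimension, is an idea used by Koiran [18] and by Gabrielov and Vorobjov [19]. We prove the version that we need directly.

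The paper is organized as follows. Uniform tests and the criterion are presented in Section 2, and the lower bounds in Section 3. Section 4 contains the consequences for decision problems. In Section 5 the gap between (Ind) and (Sys) is resolved into exactly $\dim\Phi$ steps.

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbb B(p,\rho)$ is an open ball. We use the standard properties of semialgebraic sets [20]: closure under first-order definitions, triangulation, the fiber formula for dimension, semialgebraic choice, and piecewise continuity of semialgebraic maps. We put $\dim\emptyset=-1$.

Let $E\subset\mathbb R^n$ and $F\subset\mathbb R^m$ be nonempty closed sets and let $\Phi$ be a nonempty compact subset of a Euclidean space. Let $P:E\to2^E$, $Q:E\to2^F$ and $h:E\times F\times\Phi\to2^{\mathbb R^k}$ have nonempty values. For $x\in E$, let $C(x)\subset\mathbb R^k$ be a proper closed convex cone and let $e(x)\in\operatorname{int}C(x)$. The *system* consists of the problems

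$$(\mathrm{GVQEP})_p\qquad\text{find }x\in P(x)\text{ such that }h(x,z,p)\cap(-\operatorname{int}C(x))=\emptyset\text{ for all }z\in Q(x).$$

The solution set is denoted by $\Omega^p$. For $\varepsilon\ge0$, the set $\Omega^p(\varepsilon)$ consists of the $x\in E$ such that

$$d(x,P(x))\le\varepsilon,\qquad h(x,z,p)\cap(-\varepsilon e(x)-\operatorname{int}C(x))=\emptyset\quad\text{for all }z\in Q(x).$$

**Definition 1.1** The system is *admissible* if

- (a1) $P$ is upper semi-continuous with compact values, and $Q$ and $h$ are lower semi-continuous;
- (a2) $e$ is continuous and $W(x)=\mathbb R^k\setminus(-\operatorname{int}C(x))$ has a closed graph;
- (a3) $\Omega^p\ne\emptyset$ for every $p\in\Phi$;
- (a4) $E$, $F$, $\Phi$ and the graphs of $P,Q,h,C,e$ are semialgebraic.

**Definition 1.2** ([10]) A system satisfying (a1)–(a3) has property (Sys) if, whenever $p_\nu\to p$, $\varepsilon_\nu\to0$ and $x_\nu\in\Omega^{p_\nu}(\varepsilon_\nu)$, a subsequence of $\{x_\nu\}$ converges to a point of $\Omega^p$. It has property (Ind) if this holds whenever $p_\nu\equiv p$, and property (Had) if it holds whenever $\varepsilon_\nu\equiv0$.

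The Tykhonov notions here are those of type I in [10]. They coincide with those of type II when $0\in h(x,Q(x),p)$ for all $x$ and $p$, as is the case in all our examples.

The *residual* of the system is

$$r(x,p)=\inf\bigl(\{1\}\cup\{\varepsilon\ge0:x\in\Omega^p(\varepsilon)\}\bigr).$$

**Lemma 1.1** *The residual of an admissible system is semialgebraic and lower semi-continuous. Moreover, $\Omega^p=\Omega^p(0)$ and*

$$\Omega^p(\varepsilon)=\{x\in E:r(x,p)\le\varepsilon\}\qquad(0\le\varepsilon<1).$$

*Conversely, every lower semi-continuous semialgebraic $r:E\times\Phi\to[0,1]$ such that each $r(\cdot,p)$ has a zero is the residual of an admissible system.*

*Proof* We argue as in [10, Lemma 2.1]. Let $x_\nu\in\Omega^{p_\nu}(\varepsilon_\nu)$ and $(x_\nu,p_\nu,\varepsilon_\nu)\to(x,p,\varepsilon)$. Upper semi-continuity of $P$ gives $d(x,P(x))\le\varepsilon$. Given $z\in Q(x)$ and $y\in h(x,z,p)$, choose $z_\nu\in Q(x_\nu)$ and $y_\nu\in h(x_\nu,z_\nu,p_\nu)$ converging to them. Then $y_\nu+\varepsilon_\nu e(x_\nu)\in W(x_\nu)$, so $y+\varepsilon e(x)\in W(x)$. Thus $x\in\Omega^p(\varepsilon)$. Since $\Omega^p(\varepsilon)$ increases with $\varepsilon$ and $P(x)$ is closed, the first assertions follow.

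For the converse, take $P(x)=\{x\}$, $Q(x)=F=\{0\}$, $C(x)=\mathbb R_+$, $e(x)=1$ and $h(x,0,p)=[-r(x,p),0]$. □

**Lemma 1.2** *Let the system be admissible.*

(i) *(Ind) holds if and only if, for every $p$, the set $\Omega^p(\varepsilon)$ is bounded for some $\varepsilon>0$.*

(ii) *(Sys) holds if and only if $\bigcup_p\Omega^p(\varepsilon)$ is bounded for some $\varepsilon>0$.*

(iii) *(Had) holds if and only if $\bigcup_p\Omega^p$ is bounded.*

*Proof* Each boundedness condition makes the corresponding sequences bounded, and their cluster points are solutions by Lemma 1.1. If the condition fails, there are $x_\nu$ and $p_\nu$ with $\|x_\nu\|\ge\nu$ and $r(x_\nu,p_\nu)\le1/\nu$. In (i) we can keep $p_\nu$ constant, and in (iii) we can take $r(x_\nu,p_\nu)=0$. A subsequence of $\{p_\nu\}$ converges, so the property fails. □

**Definition 1.3** A system is called *polynomial* if $E=\mathbb R^n_+$, $\Phi=[0,1]^\ell$, $P(x)=\{x\}$, $Q(x)=F=[0,1]^m$, $C(x)=\mathbb R^k_+$, $e(x)=(1,\dots,1)$ and

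$$h(x,z,p)=\{0,h_1(x,z,p),\dots,h_s(x,z,p)\}.$$

Here each $h_i=(h_{i1},\dots,h_{ik})$ is a polynomial map which is affine in $z$ and has a component vanishing identically for $x=0$.

Such a system is admissible, with $0\in\Omega^p$, and

$$r(x,p)=\min\Bigl\{1,\max\Bigl\{0,\max_{z\in F}\max_i\min_j\bigl(-h_{ij}(x,z,p)\bigr)\Bigr\}\Bigr\}.\tag{1.1}$$

**Remark 1.1** Let $n=1$. Let $\psi(x,z,p)$ be obtained by finitely many maxima and minima from polynomials affine in $z$, and suppose $\max_z\psi\ge0$. The distributive law writes $\min\{x,\psi\}$ as a maximum of minima, each containing $x$. Hence $\min\{1,x,\max_z\psi\}$ is the residual of a polynomial system built, up to sign, from $x$ and the same polynomials. We shall often use

$$\tau(x):=\frac1{1+x}=\max_{0\le z\le1}\min\{z,1-zx\}\qquad(x\ge0).$$

**Definition 1.4** We write $\mathsf Ht\,\chi(t)$ if $\chi(t)$ holds for all sufficiently large real $t$. For $U=(U_1,\dots,U_N)$, the symbol $\mathsf HU$ means $\mathsf HU_1\cdots\mathsf HU_N$. Thus the threshold for $U_i$ may depend on $U_1,\dots,U_{i-1}$.

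The quantifier $\mathsf HU$ respects implications and finite conjunctions, and it preserves semialgebraicity. If $\mathsf HU\,\chi(U)$, then $\chi(U)$ holds for some $U$.

**Lemma 1.3** *Let $V\subset\mathbb R^d$ be nonempty and open, and let $A_1,\dots,A_s\subset\mathbb R^d\times\mathbb R^N$ be semialgebraic. There is a closed cube $J\subset V$ with nonempty interior such that, for each $i$,*

$$\text{either}\quad\mathsf HU\ \bigl(J\times\{U\}\subset A_i\bigr)\quad\text{or}\quad\mathsf HU\ \bigl((J\times\{U\})\cap A_i=\emptyset\bigr).$$

*Proof* Say that $U^\alpha$ *dominates* $U^\beta$ if $\alpha_j>\beta_j$ at the last index $j$ where $\alpha$ and $\beta$ differ. In that case $\mathsf HU\,(0<U^\beta\le\eta U^\alpha)$ for every $\eta>0$.

The sets $A_i$ are described by the signs of finitely many nonzero polynomials $g(v,U)=\sum_\alpha c_\alpha(v)U^\alpha$. Choose $J\subset V$ on which the coefficient of the dominant monomial of each $g$ has no zero. These coefficients have constant signs on $J$ and are bounded away from zero there. The other coefficients are bounded on $J$. Hence, in the sense of $\mathsf HU$, each $g(\cdot,U)$ has the sign of its dominant coefficient throughout $J$. These signs determine membership in every $A_i$. □

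The case $d=0$ shows that, for semialgebraic conditions $\chi$,

$$\neg\,\mathsf HU\,\chi(U)\iff\mathsf HU\,\neg\chi(U).\tag{1.2}$$

## 2 Uniform tests of well-posedness

In this section, uniform tests are defined and one is constructed for each of the three properties. The sets $E$ and $\Phi$ are fixed.

**Definition 2.1** A *$j$-point test* is a semialgebraic set $\Gamma\subset\mathbb R^N\times(E\times\Phi\times[0,1])^j$, where $N$ is arbitrary. It *rejects* a system with residual $r$ if

$$\mathsf HU\ \ \exists\,(x^1,p^1),\dots,(x^j,p^j)\in E\times\Phi:\qquad\Bigl(U,\bigl(x^i,p^i,r(x^i,p^i)\bigr)_{i=1}^j\Bigr)\in\Gamma.\tag{2.1}$$

It *decides* a property on a class of systems if it rejects exactly those members of the class which lack the property. It is *monotone* if membership in $\Gamma$ is preserved when any of the $j$ residual entries is decreased within $[0,1]$.

The numbers $U_i$ and $1/U_i$ serve as nested radii and tolerances. They are chosen before the parameters $p^i$, which is the sense in which the test is uniform. How large the $U_i$ have to be may depend on the system, and the points may be chosen with full knowledge of it.

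**Proposition 2.1** *Each of (Had) and (Sys) is decided on the admissible systems by a monotone one-point test.*

*Proof* By Lemma 1.2, (Sys) fails if and only if

$$\mathsf Ha\ \exists(x,p):\quad\|x\|\ge a,\quad r(x,p)\le1/a.$$

For (Had), replace the last inequality by $r(x,p)\le0$. □

For (Ind) we need the following intersection lemma.

**Lemma 2.1** *Let $K$ be a compact semialgebraic set of dimension at most $\ell$. Let $S_U$, $U\in\mathbb R^N$, be closed subsets of the ambient space such that $\{(p,U):p\in S_U\}$ is semialgebraic. Then*

$$\exists p\in K\ \,\mathsf HU\ (p\in S_U)\iff\mathsf HU^0\cdots\mathsf HU^\ell\ \bigl(K\cap S_{U^0}\cap\dots\cap S_{U^\ell}\ne\emptyset\bigr).$$

*Proof* The implication from left to right is clear. Assume that the left side is false. We show by induction on $d\ge-1$ that every compact semialgebraic $K'\subset K$ with $\dim K'\le d$ satisfies

$$\mathsf HU^0\cdots\mathsf HU^d\ \bigl(K'\cap S_{U^0}\cap\dots\cap S_{U^d}=\emptyset\bigr).\tag{2.2}$$

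For $d=-1$ this says that $K'$ is empty. Let $d\ge0$ and put

$$L=\{p\in K':\text{for every }\rho>0,\ \mathsf HU\ (K'\cap S_U\cap\mathbb B(p,\rho)\ne\emptyset)\}.$$

This set is semialgebraic. By (1.2), every $p\in K'\setminus L$ has a radius $\rho_p>0$ with

$$\mathsf HU\ \bigl(K'\cap S_U\cap\mathbb B(p,\rho_p)=\emptyset\bigr).\tag{2.3}$$

The ball in (2.3) misses $L$, so $L$ is compact.

We claim that $\dim L<d$. Otherwise, a triangulation of $K'$ compatible with $L$ has an open $d$-simplex contained in $L$. This simplex is open in $K'$ because it has maximal dimension. Hence there is a semialgebraic homeomorphism $g$ from a nonempty open set $V\subset\mathbb R^d$ onto a subset of $L$ which is open in $K'$.

Apply Lemma 1.3 to $\{(v,U):v\in V,\ g(v)\in S_U\}$, obtaining a cube $J$. The set $g(J)$ is a neighborhood in $K'$ of a point of $L$, so the second alternative is impossible. The first alternative gives $\mathsf HU\,(p\in S_U)$ for every $p\in g(J)$, contrary to our assumption. This proves the claim.

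Put $M=K'\cap S_{U^0}\cap\dots\cap S_{U^{d-1}}$. The induction hypothesis, applied to $L$, gives

$$\mathsf HU^0\cdots\mathsf HU^{d-1}\ (M\cap L=\emptyset).$$

Fix any $U^0,\dots,U^{d-1}$ for which $M\cap L=\emptyset$. The compact set $M$ is covered by finitely many of the balls in (2.3). Therefore $\mathsf HU^d\,(M\cap S_{U^d}=\emptyset)$, which proves (2.2). Taking $K'=K$ and $d=\ell$ completes the proof. □

For $a>1$ and $b\in\mathbb R$ let

$$S_{a,b}=\{p\in\Phi:\Omega^p(1/a)\text{ contains a point }x\text{ with }a\le\|x\|\le b\},$$

and let $S_{a,b}=\emptyset$ for $a\le1$. For $j\ge1$ consider the condition

$$(\mathrm E_j)\qquad\mathsf Ha_1\,\mathsf Hb_1\cdots\mathsf Ha_j\,\mathsf Hb_j\ \bigl(S_{a_1,b_1}\cap\dots\cap S_{a_j,b_j}\ne\emptyset\bigr).$$

It says that, given $j$ sufficiently wide and separated shells, a single member of the family has an approximate solution in each of them. The member may depend on the shells.

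**Theorem 2.1** *An admissible system with $\dim\Phi\le\ell$ has property (Ind) if and only if $(\mathrm E_{\ell+1})$ fails. In particular, (Ind) is decided on the admissible systems by a monotone $(\ell+1)$-point test.*

*Proof* By Lemma 1.1, the sets $S_{a,b}$ form a semialgebraic family, and each is the projection of a compact set. For fixed $p$, all the sets $\Omega^p(\varepsilon)$ with $\varepsilon>0$ are unbounded if and only if $\mathsf Ha\,\mathsf Hb\,(p\in S_{a,b})$. The equivalence now follows from Lemmas 1.2(i) and 2.1. The test is given by the conditions

$$p^1=\dots=p^{\ell+1},\qquad1<a_i\le\|x^i\|\le b_i,\qquad r(x^i,p^i)\le1/a_i\quad(1\le i\le\ell+1).\qquad\square$$

## 3 Lower bounds for uniform tests

In this section, the number $\ell+1$ is shown to be optimal. Let $\ell\ge1$, $E=\mathbb R_+$ and $\Phi=[0,1]^\ell$. Denote by $\mathcal A$ the class of admissible systems with $\Omega^p=\{0\}$ for all $p$. Denote by $\mathcal P\subset\mathcal A$ the subclass of polynomial systems of degree at most two. All these systems have property (Had). Subscripts on $p$ and $q$ denote coordinates.

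A test with fewer than $\ell$ points can be regarded as an $\ell$-point test. We first examine the points by which such a test rejects systems that are ill-posed at a single parameter $q$. We then construct a system with property (Ind) which is rejected by the same points, using one coordinate of $q$ for each point.

**Lemma 3.1** *Let $r_q$, $q\in(0,1)^\ell$, be residuals such that $r_q(x,p)$ is semialgebraic in $(q,x,p)$. Suppose that an $\ell$-point test $\Gamma$ rejects all of them. Then there are a cube $J=q^*+[0,\rho]^\ell\subset(0,1)^\ell$ with $\rho>0$, a semialgebraic set $\mathcal U$ with $\mathsf HU\,(U\in\mathcal U)$, and continuous semialgebraic maps*

$$w^i=(x^i,p^i):J\times\mathcal U\to E\times\Phi\qquad(1\le i\le\ell)$$

*such that*

$$\Bigl(U,\bigl(w^i(q,U),r_q(w^i(q,U))\bigr)_{i=1}^\ell\Bigr)\in\Gamma\qquad\text{for all }(q,U)\in J\times\mathcal U.\tag{3.1}$$

*Proof* Let $D$ be the semialgebraic set of pairs $(q,U)$ for which there are points satisfying the inclusion in (3.1). Choose such points semialgebraically on $D$. Partition $D$ into semialgebraic sets $D_1,\dots,D_s$ on each of which the choice is continuous.

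Apply Lemma 1.3 to these sets with $V=(0,1)^\ell$, obtaining $J=q^*+[0,\rho]^\ell$. Since $\Gamma$ rejects $r_{q^*}$, we have $\mathsf HU\,((q^*,U)\in D)$. So the first alternative holds for some $D_\sigma$. Take $\mathcal U=\{U:J\times\{U\}\subset D_\sigma\}$. □

**Theorem 3.1** *No $\ell$-point test decides (Ind) on $\mathcal A$.*

*Proof* For a closed semialgebraic set $G\subset E\times\Phi$ define

$$r_G(x,p)=\begin{cases}\min\{x,\tau(x)\}&\text{if }(x,p)\in G,\\ \min\{x,1\}&\text{otherwise.}\end{cases}$$

This function is lower semi-continuous and vanishes exactly for $x=0$. By Lemma 1.1 it is the residual of a system in $\mathcal A$. By Lemma 1.2(i), that system has property (Ind) if and only if every fiber $\{x:(x,p)\in G\}$ is bounded.

Suppose that $\Gamma$ decides (Ind) on $\mathcal A$. It then rejects $r_q:=r_{E\times\{q\}}$ for every $q\in(0,1)^\ell$. Take $J$, $\mathcal U$ and $w^i$ from Lemma 3.1.

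*Step 1: a family of systems with property (Ind).* The $\ell$-tuples $\lambda=(\lambda_1,\dots,\lambda_\ell)$ of affine functions on $\mathbb R^\ell\times\mathbb R$ form a space of dimension $\mu=\ell(\ell+2)$. Let $\Lambda$ consist of the tuples such that each $\lambda_i$ maps $\Phi\times[0,1]$ into $(q_i^*,q_i^*+\rho)$ and has a nonzero coefficient of the last variable. This set is open, and it contains the tuple $\lambda_i(p,t)=q_i^*+\rho(1+t)/3$. For $\lambda\in\Lambda$ put

$$G_\lambda=\bigcup_{i=1}^\ell\{(x,p)\in E\times\Phi:p_i=\lambda_i(p,\tau(x))\}.$$

This set is closed and semialgebraic. Since $\tau$ is injective, each of its fibers has at most $\ell$ points. Hence $r_{G_\lambda}$ has property (Ind).

*Step 2: the points with $p^i=q$.* Let $\lambda\in\Lambda$ and $U\in\mathcal U$. The map

$$q\mapsto\bigl(\lambda_i(q,\tau(x^i(q,U)))\bigr)_{i=1}^\ell$$

sends $J$ continuously into itself. By Brouwer's theorem there is $q\in J$ with

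$$q_i=\lambda_i\bigl(q,\tau(x^i(q,U))\bigr)\qquad(1\le i\le\ell).\tag{3.2}$$

For this $q$, every point $w^i(q,U)$ with $p^i(q,U)=q$ belongs to $G_\lambda$.

*Step 3: the remaining points.* For $U\in\mathcal U$, let $Z_U$ be the set of $\lambda\in\Lambda$ for which some $q\in J$ satisfies (3.2) and, for some indices $i$ and $j$,

$$p^j(q,U)\ne q,\qquad p^j_i(q,U)=\lambda_i\bigl(p^j(q,U),\tau(x^j(q,U))\bigr).\tag{3.3}$$

Fix $U,q,i,j$ with $p^j(q,U)\ne q$. Then (3.2) and (3.3) impose $\ell+1$ affine equations on $\lambda$. There is one equation on each component other than $\lambda_i$, and the two equations on $\lambda_i$ prescribe its values at two distinct points. Their linear parts are therefore independent, and the solutions form an affine space of dimension $\mu-\ell-1$.

Since $q$ ranges over a set of dimension $\ell$, the fiber formula gives $\dim Z_U\le\mu-1$. So no $Z_U$ contains a cube with nonempty interior. Apply Lemma 1.3 with $V=\Lambda$ to the semialgebraic set $\{(\lambda,U):U\in\mathcal U,\ \lambda\in Z_U\}$. The first alternative is impossible, so there is a fixed $\lambda\in\Lambda$ such that

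$$\mathsf HU\ (U\in\mathcal U\text{ and }\lambda\notin Z_U).\tag{3.4}$$

*Step 4: conclusion.* Let $U\in\mathcal U$ with $\lambda\notin Z_U$, and take $q$ satisfying (3.2). By Steps 2 and 3, for every $j$,

$$w^j(q,U)\in G_\lambda\iff p^j(q,U)=q.$$

Thus $r_{G_\lambda}$ and $r_q$ agree at all the points $w^j(q,U)$. By (3.1) and (3.4), $\Gamma$ rejects $r_{G_\lambda}$. This contradicts Step 1. □

The objective mappings in this proof are only lower semi-continuous. For monotone tests, quadratic data suffice.

**Theorem 3.2** *No monotone $\ell$-point test decides (Ind) on $\mathcal P$.*

*Proof* Suppose that $\Gamma$ is such a test. By Remark 1.1,

$$r_q(x,p)=\min\bigl\{1,x,\max\{\tau(x),(1+x)\|p-q\|\}\bigr\}$$

is the residual of a system in $\mathcal P$. Since $r_q(x,q)\to0$ as $x\to\infty$, this system lacks (Ind) and is rejected. Take $J=q^*+[0,\rho]^\ell$, $\mathcal U$ and $w^i$ from Lemma 3.1. Put $v_i(p)=(p_i-q_i^*)/\rho$ and

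$$r^*(x,p)=\min\Bigl\{1,\ x,\ \frac\rho{1+\rho}\min_{1\le i\le\ell}\max\{v_i(p),\,1-(1+x)v_i(p)\}\Bigr\}.$$

The inner maximum is at least $v_i(p)$ if $v_i(p)>0$, and at least $1$ otherwise. Hence $r^*(x,p)\ge\min\{x,\gamma(p)\}$ for some $\gamma(p)>0$. So $r^*$ is the residual of a system in $\mathcal P$ with property (Ind).

Let $U\in\mathcal U$. Brouwer's theorem gives $q\in J$ with

$$q_i=q_i^*+\rho\,\tau(x^i(q,U))\qquad(1\le i\le\ell).$$

Fix $i$, and write $(x,p)=w^i(q,U)$ and $\delta=\|p-q\|$. Then $|v_i(p)-\tau(x)|\le\delta/\rho$, so

$$v_i(p)\le\tau(x)+\frac\delta\rho,\qquad1-(1+x)v_i(p)\le\frac{(1+x)\delta}\rho.$$

Both right-hand sides are at most $\frac{1+\rho}\rho\max\{\tau(x),(1+x)\delta\}$. Therefore $r^*(w^i(q,U))\le r_q(w^i(q,U))$ for every $i$. By (3.1) and monotonicity, $\Gamma$ rejects $r^*$, a contradiction. □

Combining these theorems with Theorem 2.1, we obtain the following.

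**Corollary 3.1** *The least number of points in a test deciding (Ind) on $\mathcal A$ is exactly $\ell+1$. The same is true for monotone tests on $\mathcal P$.*

## 4 The complexity of deciding well-posedness

In this section, Lemma 2.1 is applied to decision problems. The class $\exists\mathbb R$ consists of the languages reducible in polynomial time to the truth of existential sentences over $\mathbb R$, and $\forall\mathbb R$ consists of their complements. Terms in formulas are built from variables and binary integers by $+$, $-$ and $\times$.

The next lemma is the known repeated-squaring argument (compare [18] and [11, Theorem 9.2]). We include the proof because the number of variables $U_i$ is not fixed.

**Lemma 4.1** *Given an existential formula $\Psi(U_1,\dots,U_N)$, an existential sentence equivalent to $\mathsf HU\,\Psi(U)$ can be computed in polynomial time.*

*Proof* We use the following case of [21, Theorem 14.16]. Suppose that an existential formula has $k$ bound variables, $N$ free variables, and integer polynomials of degree at most $d\ge2$ and coefficient bitsize at most $\sigma$. Then it is equivalent to a quantifier-free formula with integer polynomials of degree $d^{O(k)}$ and coefficient bitsize $\sigma d^{O(k)O(N)}$.

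Hence there is an integer $A$, given by a fixed polynomial in the length of $\Psi$, such that $\Psi$ has a quantifier-free description with the following property. Every polynomial $g$ in it has degree at most $2^A$, and the absolute values of its coefficients sum to at most $2^{2^A}$. This description is not computed.

Put $u_0=2$, $u_i=u_{i-1}^{2^{A+2}}$ and $u=(u_1,\dots,u_N)$. Let $U^\alpha$ be the dominant monomial of a nonzero $g$, let $U^\beta$ be another of its monomials, and let $j$ be the last index where they differ. Then

$$u^\beta/u^\alpha\le u_{j-1}^{2^A}/u_j\le2^{-3\cdot2^A}.$$

The dominant coefficient is a nonzero integer, so $g(u)$ has its sign. By the proof of Lemma 1.3, $\mathsf HU\,\Psi(U)$ is equivalent to $\Psi(u)$. Finally, $u$ is defined by $N(A+2)$ squaring equations in new existential variables. □

**Theorem 4.1** *Fix $\omega\in\mathbb N$. Consider sentences*

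$$\mathsf Q_1v^1\cdots\mathsf Q_\omega v^\omega\ \theta(v^1,\dots,v^\omega),$$

*where each $\mathsf Q_i$ is $\exists$ or $\mathsf H$, each $v^i$ is a tuple of arbitrary length, and $\theta$ is quantifier-free. From such a sentence an equivalent existential sentence can be computed in polynomial time.*

*Proof* Call a formula with free variables $v$ *normal* if it has the form

$$\mathsf HU\ \exists y\in[-1,1]^d\ \ \vartheta(v,y,U),$$

where $\vartheta$ is built from weak polynomial inequalities by conjunction and disjunction.

A quantifier-free formula is equivalent to a normal one with $d=0$. Indeed, write it without negations, using atoms $g\ge0$ and $g>0$. Replace each $g>0$ by $tg\ge1$, and prefix $\mathsf Ht$.

Prefixing an $\mathsf H$-block to a normal formula gives a normal formula. For an existential block, observe that

$$\exists p\in\mathbb R^\ell\ \mathsf HU\ \exists y\in[-1,1]^d\ \ \vartheta(v,p,y,U)$$

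is equivalent to

$$\mathsf Ht\ \exists p\in[-1,1]^\ell\ \mathsf HU\ \exists y\in[-1,1]^d\ \ \vartheta(v,tp,y,U).$$

For fixed real $v$ and $t$, the sets $S_U=\{p:\exists y\in[-1,1]^d\ \vartheta(v,tp,y,U)\}$ are closed. By Lemma 2.1, the last formula is equivalent to

$$\mathsf Ht\,\mathsf HU^0\cdots\mathsf HU^\ell\ \exists(p,y^0,\dots,y^\ell)\in[-1,1]^{\ell+(\ell+1)d}\ \ \bigwedge_{i=0}^\ell\vartheta(v,tp,y^i,U^i),$$

which is normal.

Each step takes polynomial time, and the number of steps is fixed. Working outwards we reach a normal sentence, to which Lemma 4.1 applies. □

In [11], $H\varepsilon$ means "for all sufficiently small $\varepsilon>0$", and $\exists^*v$ means "for all $v$ in some nonempty open set". For a fixed prefix, $\mathrm{BP}^0(\cdot)$ is the class of binary languages obtained by applying that prefix to predicates decided in polynomial time by constant-free real machines.

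**Corollary 4.1** *We have*

$$\mathrm{BP}^0(\exists H\exists)=\mathrm{BP}^0(\exists H)=\mathrm{BP}^0(\exists^*H)=\exists\mathbb R,\qquad\mathrm{BP}^0(\forall H\forall)=\forall\mathbb R.$$

*Proof* The first three classes contain $\exists\mathbb R=\mathrm{BP}^0(\exists)=\mathrm{BP}^0(\exists^*)$; see [11, Section 9].

Conversely, the machine predicate can be written as an existential formula of polynomial size [22]. Also, $H\varepsilon\,\chi(\varepsilon)$ is equivalent to $\mathsf Ht\,\chi(1/t)$. For semialgebraic $\chi$ we have

$$\exists^*v\ \chi(v)\iff\exists v\ \mathsf HU\ \chi(v_1+1/U_1,\dots,v_N+1/U_N).$$

The forward implication is clear. For the reverse one, a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial $g$. After clearing denominators, $g(v_1+1/U_1,\dots,v_N+1/U_N)$ is a nonzero polynomial in $U$ for each $v$, and so it is nonzero in the sense of $\mathsf HU$.

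All reciprocals can be defined by equations in the final existential block. Theorem 4.1 now gives the first three equalities. The last follows by taking complements and using (1.2). □

Thus the additional points required for (Ind) do not raise its complexity class in the polynomial case.

**Theorem 4.2** *For the polynomial systems of Definition 1.3 with integer coefficients, deciding any one of (Had), (Ind) and (Sys) is $\forall\mathbb R$-complete. Hardness holds with $n=1$, and it persists*

(i) *for (Ind) among systems with property (Had);*

(ii) *for (Had) among systems with property (Ind);*

(iii) *for (Sys) among systems with both (Had) and (Ind).*

*Proof* Let $0\le\varepsilon<1$. By (1.1) and the minimax theorem, $r(x,p)\le\varepsilon$ if and only if, for each $i$, some $\xi$ in the unit simplex of $\mathbb R^k$ satisfies

$$\max_{z\in[0,1]^m}\langle\xi,-h_i(x,z,p)\rangle\le\varepsilon.$$

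The maximum of $c_0+\sum c_jz_j$ on the cube is $c_0+\sum\max\{0,c_j\}$. Hence the condition has an existential description of polynomial size. By Lemma 1.2, (Ind) fails if and only if

$$\exists p\in\Phi\ \mathsf Ha\ \exists x\in E:\quad\|x\|\ge a,\quad r(x,p)\le1/a.$$

The failures of (Had) and (Sys) are described in Proposition 2.1. By Theorem 4.1, all three properties belong to $\forall\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether integer quadratic polynomials $g_1,\dots,g_s$ have a common zero in $[0,1]^d$. This follows by rescaling the problem ETR-INV of [23]. Put $g(y)=\max_i|g_i(y)|$ and $p=(y,t)\in[0,1]^{d+1}$, and consider

$$\begin{aligned}
r_1(x,p)&=\min\{1,x,\max\{g(y),\tau(x)\}\},\\
r_2(x,p)&=\min\{1,x,\max\{g(y),|1-tx|\}\},\\
r_3(x,p)&=\min\{1,x,\max\{g(y),t,1-tx\}\}.
\end{aligned}$$

Remark 1.1 yields polynomial systems with these residuals, each with $O(s)$ maps $h_i$ and $k\le3$.

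For $r_1$ and $r_3$, every solution set is $\{0\}$, so (Had) holds. For $r_2$, each $\Omega^p(1/2)$ is bounded, so (Ind) holds. For $r_3$, the inner maximum is at least $t$ if $t>0$ and at least $1$ if $t=0$, so (Ind) holds too.

If $g$ has no zero in the cube, it has a positive minimum there, and all three systems have property (Sys). If $g(y)=0$, then $r_1(x,(y,t))\to0$ as $x\to\infty$, while

$$r_2(1/t,(y,t))=0,\qquad r_3(1/t,(y,t))\le t\qquad(0<t\le1).$$

In that case the three systems lack (Ind), (Had) and (Sys), respectively. □

## 5 Relations among the types of well-posedness

In this section, the conditions $(\mathrm E_j)$ are used to measure the gap between (Ind) and (Sys). Clearly $(\mathrm E_{j+1})$ implies $(\mathrm E_j)$. Define the *escape index* of a system by

$$\kappa=\sup\bigl(\{0\}\cup\{j\ge1:(\mathrm E_j)\text{ holds}\}\bigr).$$

**Theorem 5.1** *For an admissible system with $\dim\Phi=\ell$ we have $\kappa\in\{0,1,\dots,\ell\}\cup\{\infty\}$, and*

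$$\text{(Sys)}\iff\kappa=0,\qquad\qquad\text{(Ind)}\iff\kappa\le\ell.$$

*For $\Phi=[0,1]^\ell$ with $\ell\ge1$, each of these values is attained in $\mathcal P$, and hence by a system with property (Had).*

*Proof* By Lemma 1.2(ii), $(\mathrm E_1)$ is equivalent to the failure of (Sys). If (Ind) holds, then $\kappa\le\ell$ by Theorem 2.1. If it fails, some fixed $p$ satisfies $\mathsf Ha\,\mathsf Hb\,(p\in S_{a,b})$, and so $\kappa=\infty$.

The residuals $\min\{1,x\}$ and $\min\{x,\tau(x)\}$ give $\kappa=0$ and $\kappa=\infty$. For $1\le j\le\ell$ take

$$r^{(j)}(x,p)=\min\Bigl\{1,\ x,\ \min_{1\le i\le j}\max\{p_i,1-p_ix\}\Bigr\}.\tag{5.1}$$

If $\varepsilon<1$ is smaller than every positive coordinate of $p$, then $\Omega^p(\varepsilon)=[0,\varepsilon]$. So the system belongs to $\mathcal P$ and has property (Ind). It depends only on $p_1,\dots,p_j$, and Theorem 2.1 with parameter set $[0,1]^j$ gives $\kappa\le j$.

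Given $1<a_i\le b_i$ for $1\le i\le j$, choose $p_i=1/a_i$. Then $r^{(j)}(a_i,p)\le1/a_i$, so $p\in S_{a_i,b_i}$ for every $i$. Hence $\kappa=j$. □

**Remark 5.1** Example 5.2 of [10] separates (Sys) from (Had) and (Ind) with an objective mapping that is not lower semi-continuous at $p=0$. The systems (5.1) give this separation with quadratic data. For admissible systems the gap has at most $\ell$ steps, and on a cube every step occurs.

**Remark 5.2** Semialgebraicity cannot be omitted from Theorem 2.1. Let $\pi:[0,1]\to[0,1]^j$ be a continuous surjection, and replace $p$ by $\pi(p)$ in the system (5.1). The resulting one-parameter system has continuous data, satisfies (a1)–(a3), and has properties (Had) and (Ind). It also satisfies $(\mathrm E_j)$, where $j$ is arbitrary.
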